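# A Filtered Spectral Method for Crowdsourcing with Arbitrary Task Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax entropy model extends the Dawid–Skene model of crowdsourcing by giving every task its own confusion parameters. With $n$ tasks, $m$ workers and $K$ classes, worker $i$ gives answer $a$ to a task $l$ of unknown class $y_l$ with probability proportional to $\exp(\sigma_{y_l}(i,a)+\tau_l(a))$. We determine how well this model can be learned from $r$ labels per task when the task effects $\tau_l$ are bounded but otherwise arbitrary. For separated classes, $4K-2$ labels per task always suffice to estimate the worker parameters, and $4K-3$ may not. For generic crowds, $O(\log K)$ labels suffice. Our estimator runs in polynomial time for fixed model constants and attains the minimax rate $\sqrt{m/(nr)}$ with no logarithmic loss. It also recovers the classes with the exact minimax error exponent. Its main step computes the stationary distribution of a Markov chain on the workers, built with signed weights that cancel every class but one.

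## 1 Introduction

Crowdsourcing infers the true classes of tasks from the answers of unreliable workers. Its standard model is due to Dawid and Skene [2] and is well understood: minimax rates, efficient algorithms and exact error exponents are known [6, 7, 8]. That model treats all tasks of a class as interchangeable. In practice, some tasks are harder than others, and some draw most workers toward the same wrong answer.

The *minimax entropy model* of Zhou et al. [3, 4] allows for both effects. The answer $X_{li}\in[q]$ of worker $i$ to a task $l$ of class $y_l\in[K]$ has distribution $p_{\sigma_{y_l},\tau_l}(i,\cdot)$, where

$$p_{u,\tau}(i,a)=\frac{e^{u(i,a)+\tau(a)}}{\sum_{b=1}^q e^{u(i,b)+\tau(b)}}. \tag{1}$$

The *profile* $\sigma_c\in\mathbb R^{m\times q}$ describes the workers on class $c$, and $\tau_l\in\mathbb R^q$ is the effect of task $l$. Crowdsourcing takes $q=K$. With $q=2$, tasks read as examinees and workers as test items, (1) is Rost's mixed Rasch model [5].

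Gao and Zhou [6, Section 5.1] raised the question of extending optimality results from Dawid–Skene to this generalization. The difficulty is that every task brings both a hidden class and a new continuous parameter, but only a few labels. Existing work follows three approaches.

The first maximizes a possibly regularized likelihood jointly over all parameters [3, 4]. Even with known classes, the unregularized binary version is joint maximum likelihood for the Rasch model. It is *inconsistent* for a fixed panel of workers [9].

The second fits a conditional or marginal likelihood by EM [5, 12]. These objectives are nonconvex, and we know of no finite-sample guarantee for them in this model.

The third analyzes other models of difficulty. Khetan and Oh [10] note the lack of analytical tools for the practical models, and study a binary variant with a rank-one mean response matrix. Shah, Balakrishnan and Wainwright [11] assume one ranking of the workers shared by all tasks. Neither setting contains (1).

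We start from an observation of Nguyen and Zhang [1] about the ordinary Rasch model. Counts of disagreements define a Markov chain whose idealized version is reversible, and nuisance parameters affect its rates but not its stationary distribution. With hidden classes, the counts mix $K$ chains with different stationary distributions. We show how to isolate each chain without classifying any task.

**Our Contributions:**

- Section 2 describes the filtered spectral estimator.
- Section 3.1 bounds its error by $O(\sqrt{m/(nr)})$ and gives its classification exponent. To our knowledge, this is the first consistency guarantee for (1) with hidden classes and boundedly many labels per task.
- Section 3.2 shows that the rate, the exponent and the worst-case requirement of $4K-2$ labels are all optimal.
- Section 4 shows that generic crowds need far fewer labels. For example, ten suffice for up to 24 classes.

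### 1.1 Notations and Problem Formulation

Adding a constant to a row of a profile does not change (1), and a constant added to a column can be absorbed into $\tau$. We therefore *normalize* profiles so that $u(i,q)=0$ and $\sum_i u(i,a)=0$. Let $\mathcal U$ be the set of normalized profiles with entries in $[-\kappa,\kappa]$, and let $\mathcal T=[-\kappa,\kappa]^q$.

We assume $K,q\ge2$, $\sigma=(\sigma_1,\dots,\sigma_K)\in\mathcal U^K$ and $\tau_l\in\mathcal T$. Each class contains at least $w_0n\ge2$ tasks, where $0<w_0\le1/(2K+1)$. The pairs $(y_l,\tau_l)$ are otherwise arbitrary.

For profiles and $K$-tuples of profiles, put

$$d(u,v)=\frac1m\sum_{i,a}|u(i,a)-v(i,a)|,\qquad d(U,V)=\max_c d(u_c,v_c).$$

The model does not determine the names of the classes. Our losses are $\operatorname{dist}(\hat\sigma,\sigma)$, the minimum of $d$ over renumberings of the classes, and $\operatorname{err}(\hat y,y)$, the minimum fraction of misclassified tasks over renumberings.

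The constants in $\lesssim$, $\gtrsim$, $\asymp$, as well as $C$ and $m_0$, depend only on $K,q,\kappa,w_0$ and the quantities $s,\nu$ introduced below.

## 2 The Filtered Spectral Estimator

A *block* $B=(\mathbf i,\mathbf a)\in[m]^s\times[q]^s$ lists $s$ workers and their answers. Let $\langle f\rangle(B)$ be the average of $f$ over the $s!$ rearrangements of the answers, with the workers held fixed. For $U\in\mathcal U^K$ define

$$e_u(B)=\exp\sum_{t=1}^s u(i_t,a_t),\qquad e_U=(e_{u_1},\dots,e_{u_K})^\top,$$

$$G_U=\langle e_Ue_U^\top\rangle,\qquad F_U=\operatorname{adj}(G_U)\,e_U,$$

where $\operatorname{adj}$ denotes the adjugate. We call the coordinate $F_{U,c}$ the *filter* for class $c$. Since $G_U$ is invariant under rearrangement,

$$\langle F_{U,c}\,e_{u_k}\rangle=\mathbf 1\{c=k\}\det G_U. \tag{2}$$

Let $\operatorname{Vol}_s(U)$ be the mean of $\det G_U\ge0$ over all blocks. It measures how well $s$ labels distinguish the classes.

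Cut each task's randomly ordered labels into $\lfloor r/R\rfloor$ *groups* of length $R=2s+2$. A group consists of two blocks $B,B'$ and a pair $P=((i,j),(a,b))$, which is a block of length two. Write $\hat{\mathbb E}f$ for the average of $f$ over all groups.

**The chain.** Given a current estimate $U$, a class $c$ and an answer $a<q$, define

$$Y_{ij}=m\,\hat{\mathbb E}\Big[F_{U,c}(B)\,F_{U,c}(B')\,\mathbf 1\{P=((i,j),(q,a))\}\Big],\qquad i\ne j. \tag{3}$$

Without the filters, these are the pairwise differential measurements of [1]. Let $\hat L$ have off-diagonal entries $Y_{ij}$ and zero row sums. Because $Y_{ij}$ can be negative, we compute an approximate stationary distribution by the linear program

$$\hat\pi\in\arg\min_{\pi\in\Pi}\|\pi^\top\hat L\|_1. \tag{4}$$

Here $\Pi$ is the set of probability vectors with entries in $[e^{-2\kappa}/m,\ e^{2\kappa}/m]$.

**The starting point.** We select an initial estimate from a list of constant size. For profiles $u,v$, write $g=v-u$ and define

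$$\lambda_{U,v}=\langle F_Ue_v\rangle\in\mathbb R^K,\qquad D_{v,u}(P)=\frac{g(i,a)+g(j,b)-g(i,b)-g(j,a)}{e_u(P)}.$$

A challenger $V$ tests a candidate $U$ through

$$\psi_{U,V}=\sum_{c,k}F_{V,k}(B)\cdot\big[F_{U,c}\,(\lambda_{U,v_k})_c\big](B')\cdot D_{v_k,u_c}(P). \tag{5}$$

Finally, let $\mathsf N$ normalize an $m\times q$ matrix and then replace it by a $d$-nearest point of $\mathcal U$.

**Algorithm 1: Filtered Spectral Estimator**

*Input:* the labels, the constants $K,s,\kappa,\nu$, and a small constant $\epsilon$.

1. Form the $mq\times mq$ matrix $\hat M_{(i,a),(j,b)}=m^2\,\hat{\mathbb E}\mathbf 1\{P=((i,j),(a,b))\}$. Let $Z$ be its Frobenius projection onto $\mathcal G=\{Z\succeq0:\operatorname{diag}Z\le1\}$.
2. Let $\mathcal S$ be the span of the eigenvectors of $Z$ with eigenvalue at least $\epsilon^{q+2}m$. Take a grid forming an $\epsilon\sqrt m$-net of the ball of radius $\sqrt m$ in $\mathcal S$. Clip the entries of each grid point to $[e^{-4\kappa}/q,1]$, take logarithms and apply $\mathsf N$. Call the resulting list $\mathcal L$.
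3. Among $U\in\mathcal L^K$ with $\operatorname{Vol}_s(U)\ge\nu/2$, choose one minimizing $\max_{V\in\mathcal L^K}\hat{\mathbb E}\psi_{U,V}$. If none exists, take $U=0$.
4. Repeat $\lceil\log_2(nr)\rceil$ times. Solve (4) for every $c$ and $a<q$. Then replace each $u_c$ by $\mathsf N(g_c)$, where column $a$ of $g_c$ is the corresponding $\log\hat\pi$ and column $q$ is zero.

*Output:* $\hat\sigma=U$.

The idealized chain explains Step 4.

**Proposition 2.1.** *Let $U=\sigma$ and $\pi_i^*=e^{\sigma_c(i,a)}/\sum_je^{\sigma_c(j,a)}$. For all task classes and effects, $\mathbb EY_{ij}\ge0$ and $\pi_i^*\,\mathbb EY_{ij}=\pi_j^*\,\mathbb EY_{ji}$.*

When $U$ has error $\delta$, the contribution of class $c$ remains exactly reversible. The other classes pass through each filter with weight $O(\delta)$, and so through both with weight $O(\delta^2)$. Each round therefore squares the error, up to sampling noise.

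## 3 Theoretical Analysis

### 3.1 Finite Sample Error Guarantees

**Sampling Model:** Each task independently receives a uniformly random ordered list of $r$ distinct workers. Given the lists, the answers are independent and follow (1).

**Theorem 3.1.** *Suppose $\operatorname{Vol}_s(\sigma)\ge\nu>0$, $m\ge m_0$ and $2s+2\le r\le m$. For a suitable constant $\epsilon$ and every $x\ge1$, Algorithm 1 satisfies*

$$\operatorname{dist}(\hat\sigma,\sigma)\le C\sqrt{\frac{xm}{nr}}$$

*with probability at least $1-e^{-xm}$. In particular, $\mathbb E\operatorname{dist}(\hat\sigma,\sigma)\lesssim\min\{1,\sqrt{m/(nr)}\}$.*

The quantity $nr/m$ is the average number of labels per worker. Any fixed accuracy is thus reached with a bounded average workload and boundedly many labels per task.

Some separation is needed to tell classes apart, since two classes with the same normalized profile generate the same family of distributions. By Proposition 4.1(a), separation is also enough.

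**Corollary 3.2.** *Suppose $d(\sigma_c,\sigma_k)\ge\Delta>0$ for all $c\ne k$. Then Theorem 3.1 applies with $s=2K-2$, and hence whenever $r\ge4K-2$. The constants depend on $\Delta$.*

We next recover the classes. Let $Q_{u,\tau}$ be the law of one task's workers and answers. Define the smallest Chernoff information between two classes,

$$J=\min_{c\ne k}\ \min_{\tau,\tau'\in\mathcal T}\ \max_{0\le\alpha\le1}\Big(-\log\sum Q_{\sigma_c,\tau}^{1-\alpha}\,Q_{\sigma_k,\tau'}^{\alpha}\Big).$$

To classify task $l$, run Algorithm 1 without it and renumber the result $\hat\sigma^{(l)}$ to be closest to $\hat\sigma$. Let $\mathcal T_r\subset\mathcal T$ be a $1/r$-net in the maximum norm with $O(r^q)$ points. Choose $\hat y_l$ as the class maximizing $\max_{\tau\in\mathcal T_r}Q_{\hat\sigma_c^{(l)},\tau}$ at the data of task $l$.

**Theorem 3.3.** *In the setting of Theorem 3.1, $J\asymp r$ and*

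$$\mathbb E\operatorname{err}(\hat y,y)\le\exp\Big(-J+Cr\sqrt{\tfrac m{nr}}+C\log r\Big).$$

The proof bounds the error probability of each task separately. It therefore also covers tasks on which most workers give the same wrong answer.

### 3.2 Lower Bounds

**Theorem 3.4.** *For all $K,q\ge2$ there are $\kappa,\Delta>0$ with the following property for every even $m$. There are two $K$-class models with i.i.d. tasks, effects in $\mathcal T$ and all class probabilities at least $2^{3-4K}$, such that:*

- *their $2K$ profiles lie in $\mathcal U$ and are at pairwise distance at least $\Delta$;*
- *for every $n$ and every $r\le4K-3$, they generate the same distribution of data.*

With $w_0=2^{-4K}$, both models satisfy our assumptions with probability tending to one. Hence $4K-2$ is the exact worst-case threshold for consistent estimation. The corresponding threshold for mixtures without task effects is $2K-1$ [14, 15], so task effects exactly double it.

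**Theorem 3.5.**

*(a) Suppose some $\sigma^0\in\mathcal U^K$ has entries in $[-\kappa/2,\kappa/2]$ and $\operatorname{Vol}_s(\sigma^0)\ge2\nu$. Even if all $(y_l,\tau_l)$ are known,*

$$\inf_{\hat\sigma}\sup_{\operatorname{Vol}_s(\sigma)\ge\nu}\mathbb E\operatorname{dist}(\hat\sigma,\sigma)\gtrsim\min\Big\{1,\sqrt{\tfrac m{nr}}\Big\}.$$

*(b) Fix $\sigma$ with $\operatorname{Vol}_s(\sigma)\ge\nu$. Even if $\sigma$ is known,*

$$\inf_{\hat y}\sup_{(y_l,\tau_l)_l}\mathbb E\operatorname{err}(\hat y,y)\ge\exp(-J-C\sqrt r).$$

Consequently, the minimax classification error is $\exp(-(1+o(1))J)$ whenever $r\to\infty$ and $nr/m\to\infty$, however slowly.

## 4 Practical Implementation Aspects

**Choosing the Block Length:** The length $2K-2$ always works, and generic crowds allow much shorter blocks. Call $s$ *admissible* if some vector in $[q]^s$ has at least $K$ distinct rearrangements.

**Proposition 4.1.**

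*(a) If the profiles are pairwise $\Delta$-separated, then $\operatorname{Vol}_{2K-2}(\sigma)\ge\nu(K,q,\kappa,\Delta)>0$.*

*(b) Let $s$ be admissible. Draw the workers' vectors $(\sigma_c(i,a))_{c,\,a<q}$ independently from a fixed compactly supported density, and normalize. Then $\operatorname{Vol}_s(\sigma)$ converges almost surely to a positive constant as $m\to\infty$.*

For $q=K$, the least $s$ with $s!\ge K$ is admissible. Generic crowds thus need at most eight labels per task for $K\le6$, and ten for $K\le24$. For $q=2$, $(2+o(1))\log_2K$ labels suffice. We do not claim that these generic counts are minimal.

**Small Crowds:** Identifiability does not require $m\ge m_0$. The next statement covers short tests in Rost's model.

**Proposition 4.2.** *Let $s$ be admissible and $m\ge r\ge2s+2$. Let the tasks be i.i.d., with positive class probabilities and arbitrary laws of $\tau$ within each class. For almost every normalized $\sigma$, the distribution of the data determines $\sigma$ up to renumbering among all $K$-class models.*

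**Running Time:** Algorithm 1 solves one semidefinite program, one eigenvalue problem and $O(\log(nr))$ linear programs. Evaluating $\operatorname{Vol}_s$ takes $O(m^s)$ operations. Since $\operatorname{tr}Z\le mq$, we have $\dim\mathcal S\le q\epsilon^{-q-2}$, so the size of $\mathcal L$ is bounded independently of $m,n,r$. The time is therefore polynomial for fixed model constants. The constant from the list is very large, and we make no empirical claims for this initialization.

## 5 Related Works

The reversible chain is that of Nguyen and Zhang [1], which is related to Rank Centrality [19]. Averaging over rearrangements amounts to conditioning on answer counts, as in conditional likelihood [13]. Moment functions that remove individual effects are studied generally by Bonhomme [20].

Our initialization combines second-moment dimension reduction for grouped samples [14], Guédon and Vershynin's use of Grothendieck's inequality [16], and selection by tournaments [21]. The classification analysis adapts the Chernoff argument of Gao, Lu and Zhou [8]. Theorem 3.4 uses the finite-difference construction familiar from binomial mixtures, and Proposition 4.2 uses Kruskal's theorem [17] in the manner of [18]. The new ingredients are the filters, the filtered chain with its quadratic convergence, and the test (5).

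Other models combining worker ability with task difficulty include GLAD [22] and its recent relatives [23, 24].

## 6 Ethical Considerations

In this model, classes are identified by differences between workers. A systematic bias shared by a subgroup can produce such differences too. Recovered classes should be checked against verified tasks before they are used to evaluate workers.

## 7 Conclusion

We have determined the minimax estimation rate, the classification exponent and the worst-case number of labels per task for the minimax entropy model. The estimation results assume bounded parameters and uniform assignment. A cheaper initialization, nonuniform assignments, and the performance of the regularized likelihood estimator of [4] remain open.

## Appendix A. Proofs of Upper Bounds

**Proofs overview:** We control all empirical averages on one event, uniformly over their parameters, so the algorithm may reuse its data. On this event the argument is deterministic. Lemma A.2 shows that Step 4 contracts near $\sigma$. Lemmas A.3 and A.4 show that Steps 1–3 reach the region of contraction.

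### A.1 Preliminaries

**Removing the task effect.** Given the workers $\mathbf i$, the answers $\mathbf a$ have probability $e_u(B)h(B)$ under $(u,\tau)$, where

$$h(B)=\prod_t\frac{e^{\tau(a_t)}}{\sum_be^{u(i_t,b)+\tau(b)}}\asymp1.$$

The factor $h$ is invariant under rearrangement. Thus, for blocks of length $s$ and for pairs,

$$\mathbb E_{u,\tau}[f\mid\mathbf i]=\sum_{\mathbf a}h(B)\,\langle fe_u\rangle(B). \tag{6}$$

**Smoothness.** The functions $F_U$, $\det G_U$ and $\psi_{U,V}$ depend smoothly on boundedly many entries, all in the rows of the workers involved. They are therefore bounded. Replacing $U$ by $U'$ changes them by at most $C\sum_t\delta_{i_t}$, where

$$\delta_i=\sum_{c,a}|u_c(i,a)-u'_c(i,a)|,\qquad \frac1m\sum_i\delta_i\le K\,d(U,U'). \tag{7}$$

The same holds for $V$. In particular, $\operatorname{Vol}_s$ is Lipschitz in $d$. It vanishes when two profiles coincide, so $\operatorname{Vol}_s(\sigma)\ge\nu$ implies

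$$d(\sigma_c,\sigma_k)\ge\Delta_0\qquad(c\ne k) \tag{8}$$

for a constant $\Delta_0>0$.

**Normalization.** If $g^*$ normalizes to $\sigma_c$, then

$$d(\mathsf Ng,\sigma_c)\le4q\,d(g,g^*). \tag{9}$$

Indeed, row normalization, column centering and the nearest-point step cost factors of at most $q$, $2$ and $2$.

**Independent workers.** Write $\mathbb Ef$ for the expectation of $\hat{\mathbb E}f$. Write $\mathbb E^\circ f$ for its value when the workers of a group are drawn independently, with repeated workers answering independently. A repetition has probability at most $R^2/m$, and conditionally on no repetition the two laws agree. Hence

$$|\mathbb Ef-\mathbb E^\circ f|\lesssim\|f\|_\infty/m. \tag{10}$$

**Lemma A.1.** *Let $f_\vartheta$ be functions of a group, indexed by a subset of $[-C,C]^{Cm}$. Suppose $|f_\vartheta|\lesssim1$ and $|f_\vartheta-f_{\vartheta'}|\lesssim\|\vartheta-\vartheta'\|_\infty$. For $x\ge1$, with probability at least $1-e^{-xm}$,*

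$$\sup_\vartheta|\hat{\mathbb E}f_\vartheta-\mathbb Ef_\vartheta|\lesssim\sqrt{xm/(nr)}.$$

*Proof.* There are $N=n\lfloor r/R\rfloor\asymp nr$ groups. Fix $f$ with $|f|\le b$, and reveal the $RN$ worker–answer pairs one at a time.

Consider two possible values $(i,a)$ and $(i',a')$ at one step. Couple the remainder of that task's list by exchanging $i$ and $i'$, keeping the answers of all other workers equal. The two samples differ in at most two groups. Each martingale increment is therefore at most $4b/N$, and Azuma's inequality gives

$$\Pr(|\hat{\mathbb E}f-\mathbb Ef|>t)\le2\exp\big(-Nt^2/(32Rb^2)\big).$$

For $j\ge0$, take a $2^{-j}$-net of the index set with at most $e^{Cm(j+1)}$ points. Link each point at level $j\ge1$ to a nearest point at level $j-1$. The functions at level zero, and the differences along links at level $j$, are bounded by $C2^{-j}$.

By a union bound, all deviations at level $j$ are at most $C'2^{-j}\sqrt{(j+1)xm/N}$, except with probability $2^{-j-1}e^{-xm}$. Summing over $j$ proves the claim. ∎

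Apply the lemma to the following families, where $P=((i,j),(a,b))$:

- $\psi_{U,V}$, for $U,V\in\mathcal U^K$;
- $z(i,a)z'(j,b)$, for $z,z'\in[-1,1]^{mq}$;
- $F_{U,c}(B)F_{U,c}(B')\mathbf 1\{(a,b)=(q,a_0)\}\,m\pi_i(z_j-z_i)$, for each $c$ and $a_0<q$, indexed by $(U,m\pi,z)$ with $\pi\in\Pi$ and $z\in[-1,1]^m$.

We obtain an event $\mathcal A$ of probability at least $1-e^{-xm}$ on which all these deviations are at most

$$\eta=C_0\sqrt{xm/(nr)}.$$

### A.2 Bounding the error of one round

*Proof of Proposition 2.1.* First fix any $U$. Let $p_l=p_{\sigma_{y_l},\tau_l}$, and let $f_l(\mathbf i)$ be the mean of $F_{U,c}$ on task $l$ given the workers $\mathbf i$. Conditional independence of the answers gives

$$\mathbb EY_{ij}=\frac1{n(m-1)}\sum_l\omega_l(i,j)\,p_l(i,q)\,p_l(j,a). \tag{11}$$

Here $\omega_l(i,j)$ is the average of $f_l(\mathbf i)f_l(\mathbf i')$ over lists of $2s$ distinct workers avoiding $i,j$. It is symmetric in $i,j$.

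If $y_l=c$, then

$$e^{\sigma_c(i,a)}p_l(i,q)p_l(j,a)=e^{\sigma_c(i,a)+\sigma_c(j,a)+\tau_l(a)-\tau_l(q)}\,p_l(i,q)p_l(j,q)$$

is also symmetric. Thus each class-$c$ term of (11) satisfies detailed balance with respect to $\pi^*$, for every $U$.

When $U=\sigma$, (2) and (6) show that $f_l$ equals

$$f_l^*(\mathbf i)=\mathbf 1\{y_l=c\}\sum_{\mathbf a}h\det G_\sigma\ \ge0. \tag{12}$$

The other classes then contribute zero, and class $c$ contributes nonnegative rates. ∎

**Lemma A.2.** *There are constants $\delta_0,C_1>0$ such that the following holds on $\mathcal A$ for $m\ge m_0$. If $\delta=d(U,\sigma)\le\delta_0$, one round of Step 4 produces $U^+$ with*

$$d(U^+,\sigma)\le C_1(\delta^2+\eta).$$

*Proof.* Fix $c$ and $a<q$. Let $L$ have the off-diagonal entries (11) and zero row sums. Since $\pi^\top\hat Lz=\sum_{i\ne j}\pi_iY_{ij}(z_j-z_i)$, the event $\mathcal A$ gives

$$\|\pi^\top(\hat L-L)\|_1\le\eta$$

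for all $U$ and all $\pi\in\Pi$. Split $L=L^{\rm in}+L^{\rm out}$ into the contributions of class $c$ and of the other classes.

If $y_l\ne c$, then (7) and (12) give $|f_l(\mathbf i)|\lesssim\sum_t\delta_{i_t}$. For $m\ge2R$, the law of $(\mathbf i,\mathbf i')$ defining $\omega_l$ has density at most $2^{2s}$ relative to independent uniform workers. Hence $|\omega_l(i,j)|\lesssim\delta^2$, and

$$\|\pi^\top L^{\rm out}\|_1\lesssim\delta^2\qquad(\pi\in\Pi).$$

If $y_l=c$, the mean of $f_l^*$ over independent workers is $\gtrsim\nu$. The mean $\bar f_l$ of $f_l$ differs from it by $O(\delta)$. Comparing with independent workers as in (10), we get

$$\omega_l(i,j)\ge\bar f_l^{\,2}-C/m\gtrsim1$$

for small $\delta_0$ and large $m_0$. Thus $L^{\rm in}$ is a Markov generator with all rates at least $\gamma/m$, for a constant $\gamma>0$. By the preceding proof, $\pi^{*\top}L^{\rm in}=0$.

Write $L^{\rm in}=\gamma(\mathbf 1\mathbf 1^\top/m-I)+L'$, where $L'$ is again a generator. If $v^\top\mathbf 1=0$ and $z=\operatorname{sign}v$, then

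$$v^\top L'z=\sum_{i\ne j}v_iL'_{ij}(z_j-z_i)\le0.$$

It follows that $\|v^\top L^{\rm in}\|_1\ge\gamma\|v\|_1$. Taking $v=\hat\pi-\pi^*$ and using $\pi^*\in\Pi$,

$$\begin{aligned}
\gamma\|\hat\pi-\pi^*\|_1&\le\|\hat\pi^\top\hat L\|_1+\eta+C\delta^2\\
&\le\|\pi^{*\top}\hat L\|_1+\eta+C\delta^2\le2\eta+2C\delta^2.
\end{aligned}$$

Finally, $\frac1m\|\log\hat\pi-\log\pi^*\|_1\le e^{2\kappa}\|\hat\pi-\pi^*\|_1$ on $\Pi$. Apply (9). ∎

### A.3 Bounding the error of the starting point

In this subsection, implicit constants do not depend on $\epsilon$.

**Lemma A.3.** *On $\mathcal A$, if $\eta+1/m$ is sufficiently small in terms of $\epsilon$, there is $\tilde\sigma\in\mathcal L^K$ with $d(\tilde\sigma,\sigma)\lesssim\epsilon$.*

*Proof.* Regard $p_l$ as a vector in $\mathbb R^{mq}$, and set $M=\frac1n\sum_lp_lp_l^\top\in\mathcal G$. By $\mathcal A$ and (10), all sign vectors $z,z'$ satisfy

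$$|z^\top(\hat M-M)z'|\lesssim m^2(\eta+1/m).$$

Grothendieck's inequality states that $|\operatorname{tr}(A^\top W)|\le2\max_{z,z'}z^\top Az'$ for every real matrix $A$ and every $W\in\mathcal G$, the maximum being over sign vectors (see [16]). Since $Z$ is the projection of $\hat M$ onto a convex set containing $M$,

$$\|Z-M\|_F^2\le\operatorname{tr}\big((\hat M-M)^\top(Z-M)\big)\lesssim m^2(\eta+1/m).$$

We may therefore assume $\|Z-M\|_F\le\epsilon^{q+2}m$. Then $v^\top Mv\le2\epsilon^{q+2}m$ for every unit vector $v\perp\mathcal S$.

Fix a class $c$, and divide $\mathcal T$ into $O(\epsilon^{-q})$ cubes of side at most $\epsilon$. One cube contains the effects of $\gtrsim\epsilon^qn$ tasks of class $c$. Let $\bar p$ be the average of their vectors $p_l$. Jensen's inequality gives $v^\top Mv\gtrsim\epsilon^q(v^\top\bar p)^2$ for every $v$. Hence $\bar p$ is within $O(\epsilon\sqrt m)$ of $\mathcal S$.

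Also $\|\bar p\|_2\le\sqrt m$, and $\bar p$ is entrywise within $O(\epsilon)$ of $p_{\sigma_c,\tau}$ for any $\tau$ in the cube. So some grid point is within $O(\epsilon\sqrt m)$ of $p_{\sigma_c,\tau}$.

The entries of $p_{\sigma_c,\tau}$ lie in the clipping interval, on which the logarithm is Lipschitz. The matrix $\log p_{\sigma_c,\tau}$ normalizes to $\sigma_c$. Cauchy–Schwarz and (9) finish the proof. ∎

**Lemma A.4.** *Let $T(U,V)=\mathbb E^\circ\psi_{U,V}$. For all $U,V\in\mathcal U^K$,*

$$T(\sigma,V)=0,\qquad T(U,\sigma)\gtrsim\operatorname{Vol}_s(U)^2\,\max_k\min_cd(u_c,\sigma_k)^2.$$

*Proof.* For a fixed task, the three factors of each term of (5) are independent under $\mathbb E^\circ$.

We first examine the last factor. Let $g=v-u$, and put $\theta=g(i,a)+g(j,b)$ and $\theta'=g(i,b)+g(j,a)$. Then

$$\langle D_{v,u}e_u\rangle=0,\qquad \langle D_{v,u}e_v\rangle=\tfrac12(\theta-\theta')(e^{\theta}-e^{\theta'})\gtrsim(\theta-\theta')^2.$$

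For $b=q$ we have $\theta-\theta'=g(i,a)-g(j,a)$. Its mean square over $i,j$ is $\frac2m\sum_ig(i,a)^2$, because the columns of $g$ are centered. By (6), for every task effect, $D_{v,u}$ has mean zero under profile $u$ and mean $\gtrsim d(u,v)^2$ under profile $v$.

Now let $U=\sigma$ and consider a task of class $y$. In a term with $c=y$, the last factor has mean zero. In a term with $c\ne y$, the middle factor has mean zero by (2) and (6), since $\lambda$ is invariant under rearrangement. This proves the first claim.

Next let $V=\sigma$. On a task of class $y$, the first factor has mean zero for $k\ne y$ and mean $\gtrsim\nu$ for $k=y$. When $k=y$, (6) shows that the middle factor has conditional mean $\sum_{\mathbf a}h\,(\lambda_{U,\sigma_y})_c^2$. The mean of $\psi_{U,\sigma}$ on this task is therefore

$$\gtrsim\Big(\operatorname{mean}_B\|\lambda_{U,\sigma_y}(B)\|_2^2\Big)\min_cd(u_c,\sigma_y)^2.$$

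Moreover,

$$G_U\lambda_{U,\sigma_y}=\det G_U\cdot\langle e_Ue_{\sigma_y}\rangle.$$

The matrix $G_U$ is bounded, and every coordinate of $\langle e_Ue_{\sigma_y}\rangle$ is $\gtrsim1$. Hence $\|\lambda_{U,\sigma_y}\|_2\gtrsim\det G_U$. By Jensen's inequality, the mean over $B$ above is $\gtrsim\operatorname{Vol}_s(U)^2$. Averaging over tasks proves the second claim, since each class has frequency at least $w_0$. ∎

### A.4 Putting it all together

*Proof of Theorem 3.1.* Decrease $\delta_0$ so that $\delta_0\le\min\{1,\Delta_0/3,1/(2C_1)\}$. Work on $\mathcal A$. Suppose for now that $\eta+1/m\le\epsilon$, that Lemma A.3 applies, and that $C_1\eta\le\delta_0/2$.

For small $\epsilon$, the tuple $\tilde\sigma$ is feasible in Step 3. By (7), (10) and Lemma A.4, its score $\max_V\hat{\mathbb E}\psi_{\tilde\sigma,V}$ is at most $C\epsilon$. The selected tuple $U^{(0)}$ has no larger a score. Using $\tilde\sigma$ as its challenger gives

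$$T(U^{(0)},\sigma)\le\hat{\mathbb E}\psi_{U^{(0)},\tilde\sigma}+C\epsilon\lesssim\epsilon.$$

Since $\operatorname{Vol}_s(U^{(0)})\ge\nu/2$, Lemma A.4 puts every $\sigma_k$ within $C\sqrt\epsilon$ of a profile of $U^{(0)}$. Fix $\epsilon$ so that this distance is at most $\delta_0$. By (8), different classes are matched to different profiles. After renumbering, $d(U^{(0)},\sigma)\le\delta_0$.

Lemma A.2 now gives, by induction,

$$d(U^{(t+1)},\sigma)\le\tfrac12d(U^{(t)},\sigma)+C_1\eta\le\delta_0.$$

The final error is at most $1/(nr)+2C_1\eta\lesssim\eta$.

With $\epsilon$ fixed, our suppositions hold whenever $m\ge m_0$ and $\eta\le\eta_0$, for suitable constants. If $\eta>\eta_0$, the theorem holds after enlarging $C$, because the loss is at most $2q\kappa$. Integrating the tail gives the bound in expectation. ∎

*Proof of Theorem 3.3.* For $b\in(0,\infty)^m$, let $\Phi(b)$ be the average of $\prod_{i\in S}b_i$ over all $r$-subsets $S$ of the workers. For $c\ne k$,

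$$\sum Q_{\sigma_c,\tau}^{1-\alpha}Q_{\sigma_k,\tau'}^\alpha=\Phi(b),\qquad b_i=\sum_ap_{\sigma_c,\tau}(i,a)^{1-\alpha}p_{\sigma_k,\tau'}(i,a)^\alpha\asymp1. \tag{13}$$

This gives $J\lesssim r$. At $\alpha=1/2$, the quantity $1-b_i$ is a squared Hellinger distance. All probabilities are bounded below, so it dominates the squared differences of log odds against answer $q$:

$$1-b_i\gtrsim\sum_a\big(\sigma_c(i,a)-\sigma_k(i,a)+\beta_a\big)^2,$$

where $\beta_a$ does not depend on $i$. The columns are centered, so (8) gives $\frac1m\sum_i(1-b_i)\gtrsim1$. Maclaurin's inequality $\Phi(b)\le(\frac1m\sum_ib_i)^r$ yields $J\gtrsim r$.

We also need the stability of $\Phi$. Under the law $\Pr_b(S)\propto\prod_{i\in S}b_i$,

$$\frac{\partial\log\Phi}{\partial\log b_i}=\Pr\nolimits_b(i\in S)\lesssim\frac rm\qquad\text{whenever all }b_j\asymp1. \tag{14}$$

Indeed, exchanging $i$ and $j$ shows that their inclusion probabilities have bounded ratio, and all inclusion probabilities sum to $r$.

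Choose a constant $x\ge1$ with $xm\ge J$. Apply Theorem 3.1, with $w_0/2$ in place of $w_0$, to $\hat\sigma$ and $\hat\sigma^{(l)}$. Both have error at most $\eta'=C\sqrt{m/(nr)}$, except with probability $2e^{-J}$. We may assume $\eta'<\Delta_0/4$, since otherwise the asserted bound exceeds one for a large enough constant.

Number the classes of $\hat\sigma$ to be closest to $\sigma$. When both estimates are accurate, (8) shows that aligning $\hat\sigma^{(l)}$ with $\hat\sigma$ is the same as aligning it with $\sigma$. The latter alignment gives a tuple $U$ that is independent of task $l$. It thus suffices to bound the error probability for a fixed $U$ with $d(U,\sigma)\le\eta'$.

Let $c=y_l$, and let $\tilde\tau\in\mathcal T_r$ be nearest to $\tau_l$. An error requires $Q_{u_k,\tau'}\ge Q_{u_c,\tilde\tau}$ at the observed data, for some $k\ne c$ and $\tau'\in\mathcal T_r$. Take the minimizing $\alpha$ in (13) with $\tau=\tau_l$. By Markov's inequality, this event has probability at most

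$$\mathbb E\Big(\frac{Q_{u_k,\tau'}}{Q_{u_c,\tilde\tau}}\Big)^\alpha\le e^2\,\Phi\big((b_ie^{C\delta_i})_i\big)\le e^{2+Cr\eta'}\,\Phi(b)\le e^{2+Cr\eta'-J}.$$

Here $\delta_i$ is as in (7) for $U$ and $\sigma$. The first inequality holds because $\log p_{u,\tau}(i,a)$ is 2-Lipschitz in the maximum norm of $u(i,\cdot)+\tau$. The second follows from (14).

A union bound over the $O(r^q)$ pairs $(k,\tau')$, followed by averaging over $l$, proves the theorem. ∎

## Appendix B. Proofs of Lower Bounds

*Proof of Theorem 3.4.* Divide the workers equally into two types, $+$ and $-$. A task at position $z\in(-\frac14,\frac14)$ receives answer $1$ with probability $\frac12+z\pm\frac18$, according to the worker's type. The remaining answers are equally likely.

The odds ratio between the two types is

$$w(z)=\frac{(5/8)^2-z^2}{(3/8)^2-z^2}.$$

The task therefore follows (1) with the normalized profile $u(i,1)=\pm\frac12\log w(z)$ and $u(i,a)=0$ for $a>1$. Both the profile and the task effect are bounded in terms of $q$. Since $w$ is even and strictly increasing in $|z|$, two positions share a profile exactly when their absolute values agree.

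Put $z_j=j/(8K)$ for integers $|j|\le2K-1$. The first model uses the even $j$ and the second uses the odd $j$. Each draws $z_j$ with probability

$$2^{3-4K}\binom{4K-2}{j+2K-1}.$$

In each model these probabilities sum to one, and $|j|$ takes exactly $K$ values. These values define its classes. The $2K$ profiles are separated by a constant depending only on $K$.

For any $r\le4K-3$ workers, the probability of a given answer vector is a polynomial $f(z)$ of degree at most $4K-3$. Its finite difference of order $4K-2$ vanishes:

$$\sum_j(-1)^j\binom{4K-2}{j+2K-1}f(z_j)=0.$$

Hence the two models give every answer vector the same probability. ∎

We use Assouad's lemma in the following form. Suppose parameters indexed by $\{\pm1\}^D$ are at distance $\beta$ times their Hamming distance, in some pseudometric. Suppose also that the data laws of neighbors have overlap $\sum\min(Q,Q')\ge A$. Then every estimator has maximum risk at least $\beta DA/4$.

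*Proof of Theorem 3.5(a).* Let $\zeta$ be a small constant multiple of $\min\{1,\sqrt{m/(nr)}\}$. For $\omega\in\{\pm1\}^{\lfloor m/2\rfloor}$, add $\zeta\omega_j$ to $\sigma_1^0(2j-1,1)$ and subtract it from $\sigma_1^0(2j,1)$.

The resulting tuples lie in $\mathcal U^K$ and have volume at least $\nu$. By (8), the distance between two of them is $4\zeta/m$ times their Hamming distance.

Neighbors differ in two workers, who supply $2nr/m$ labels in expectation. Their Kullback–Leibler divergence is $O(\zeta^2nr/m)$, which we may take to be at most $1/2$. Pinsker's inequality gives overlap at least $1/2$, and Assouad's lemma gives risk $\gtrsim\zeta$. ∎

*Proof of Theorem 3.5(b).* Let $Q=Q_{\sigma_c,\tau}$, $Q'=Q_{\sigma_k,\tau'}$ and $\alpha$ attain $J$. Since $J>0$, we have $0<\alpha<1$. Put $\Lambda=\log(Q'/Q)$ and $\tilde Q=e^JQ^{1-\alpha}Q'^\alpha$. Optimality of $\alpha$ gives $\mathbb E_{\tilde Q}\Lambda=0$.

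Under $\tilde Q$, the worker set $S$ has the law $\Pr_b$, with $b$ as in (13). Given $S$, the variable $\Lambda$ is a sum of $r$ independent bounded terms. Its conditional variance is $O(r)$, and its conditional mean is $\sum_{i\in S}\mu_i$ for bounded numbers $\mu_i$.

Because $|S|=r$, we may shift the $\mu_i$ to be nonnegative without changing the variance of this sum. Any two inclusion indicators are nonpositively correlated. This is Newton's inequality $E_{r-2}E_r\le E_{r-1}^2$ for the elementary symmetric polynomials of the other $m-2$ weights. Therefore

$$\operatorname{Var}\sum_{i\in S}\mu_i\le\sum_i\mu_i^2\Pr\nolimits_b(i\in S)\lesssim r.$$

Thus $\mathbb E_{\tilde Q}|\Lambda|\lesssim\sqrt r$, and Jensen's inequality gives

$$\sum\min(Q,Q')\ge e^{-J}\,\mathbb E_{\tilde Q}e^{-|\Lambda|}\ge e^{-J-C\sqrt r}.$$

Let each of $D=\lfloor w_0n\rfloor$ tasks take either $(c,\tau)$ or $(k,\tau')$. Fix the remaining tasks so that each class contains at least $w_0n$ of them, which is possible because $w_0\le1/(2K+1)$.

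Any nontrivial renumbering mismatches at least $2w_0n\ge D$ fixed tasks. On this hypercube, $\operatorname{err}$ therefore equals the Hamming distance divided by $n$. Assouad's lemma completes the proof. ∎

## Appendix C. Proofs of Results in Section 4

*Proof of Proposition 4.1(a).* Let $\mu$ be the empirical distribution of the workers' vectors $\xi_i=(\sigma_c(i,a))_{c,\,a<q}$. It is supported in a fixed cube, has mean zero, and satisfies

$$\int\sum_a|\xi(c,a)-\xi(k,a)|\,d\mu\ge\Delta\qquad(c\ne k).$$

The probability measures with these properties form a weakly compact set. The volume is the integral of a nonnegative continuous function against $\mu^{\otimes s}$, so it is weakly continuous in $\mu$. It suffices to find, for each such $\mu$, one block of support points with $\det G>0$.

For support points $\xi,\xi'$ and $a<q$, consider the function $\phi(c)=\exp(\xi(c,a)-\xi'(c,a))$ on $[K]$. These functions separate the points of $[K]$. Indeed, for $c\ne k$, some difference $\xi(c,a)-\xi(k,a)$ has mean zero without vanishing almost surely, so it takes two values on the support. Together with the constants, the functions $\phi$ therefore generate the algebra $\mathbb R^K$.

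Start with $W_0=\operatorname{span}\{\mathbf 1\}$. A proper subspace containing $\mathbf 1$ cannot be invariant under multiplication by every $\phi$. So, until the whole space is reached, we can choose $\phi_t$ such that $W_t=W_{t-1}+\phi_tW_{t-1}$ is strictly larger than $W_{t-1}$. Hence there are $\phi_1,\dots,\phi_{K-1}$ whose products over subsets span $\mathbb R^K$.

Form a block from the corresponding pairs $(\xi_t,\xi'_t)$, with answers $(q,a_t)$. Swapping the answers in pair $t$ multiplies the positive vector $e_\sigma$ coordinatewise by $\phi_t$. The values of $e_\sigma$ over rearrangements thus span $\mathbb R^K$, and $\det G>0$. ∎

*Proof of Proposition 4.1(b).* Fix $s$ distinct workers and $K$ distinct rearrangements of one answer vector. The values of $e_{\sigma_c}$ on them are $K$ distinct monomials in the variables $e^{\sigma_c(i_t,a)}$, $a<q$.

Different classes use different variables. The determinant of this $K\times K$ array is therefore a signed sum of $K!$ distinct monomials, and it is nonzero almost everywhere. Hence $\det G_\sigma>0$ almost everywhere.

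Centering multiplies each $e_{\sigma_c}$ by a positive factor that is invariant under rearrangement, so it preserves this property. The centered empirical distribution converges weakly, almost surely, to the centered population distribution. Continuity of the volume finishes the proof. ∎

*Proof of Proposition 4.2.* By the preceding proof, almost every $\sigma$ has $\det G_\sigma>0$ for every $s$ distinct workers and a fixed answer vector with at least $K$ rearrangements. For almost every $\sigma$, the $K$ numbers $\sigma_c(i,a)-\sigma_c(j,a)$ are also distinct for all $i\ne j$ and $a<q$.

Choose two such blocks and a pair with answers $(q,a)$, all on disjoint workers. Rearranging the answers within each of the three parts gives an array of observable probabilities

$$\sum_{c=1}^K\gamma_c\;e_{\sigma_c}\otimes e_{\sigma_c}\otimes e_{\sigma_c},\qquad\gamma_c>0.$$

In each of the first two parts the $K$ factors are linearly independent. In the third they are pairwise nonproportional. Under these conditions, Kruskal's theorem [17] says that every decomposition into at most $K$ rank-one terms consists of the same terms.

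A rival tuple $U$ generating the same data must therefore match $\sigma$ on all three parts, up to scaling and one permutation of the classes. Each part alone determines this permutation. Changing $a$ or transposing two workers leaves at least one part unchanged, so the permutation is the same for all choices.

After renumbering, the third part gives $u_c(i,a)-u_c(j,a)=\sigma_c(i,a)-\sigma_c(j,a)$ for all $c,i,j,a$. Both tuples are normalized, so $U=\sigma$. ∎
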